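# Near-Brute-Force Lower Bounds for Backtracking Enumeration with ML Oracles, Assuming NP ≠ RP

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much an ML model can save in a backtracking search for graph pattern matches. We allow the model to be any polynomial-time algorithm that sees the whole instance and the current branch, but has no memory of other branches. It may choose the next pattern vertex, order the candidates, and prune at will.

Assuming NP ≠ RP, we show that no such model does much better than brute force in the worst case. For every $\varepsilon>0$, a model that always retains an inverse-polynomial fraction of the matches must sometimes explore $n^{(1-\varepsilon)k}$ partial matches on an instance with no match at all. Here $n$ is the number of graph vertices, and the pattern has bounded degree and a growing number $k$ of vertices. The corresponding bound for CNF formulas with $k$ variables is $2^{(1-\varepsilon)k}$, at a clause width that depends only on $\varepsilon$. If the model never prunes a solution, then even reaching the first solution of a satisfiable formula can take $2^{(1-\varepsilon)k}$ steps. Each of these statements is equivalent to NP ≠ RP.

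## 1 Introduction

Given a pattern $Q$ with $k$ vertices and a graph $G$ with $n$ vertices, the problem SubIso asks for the set $Q(G)$ of all matches of $Q$ in $G$. Brute force tries $n^k$ maps. Practical algorithms such as VF3 [7] extend a partial match one vertex at a time and backtrack when it fails.

**An ML-based approach.** The authors of [1] add to VF3 a trained model $\mathcal M$ that predicts whether a partial match can be completed. Their algorithms $\mathsf{VF3}_M$ abandon the branches that $\mathcal M$ rejects, and thus trade recall for time. Other systems learn the matching order [33]. It is shown in [1] that constant recall is incompatible with output-polynomial time unless P = fewP.

That result leaves a great deal of room. A model that reduced the search from $n^k$ to $n^{\sqrt k}$, or even to $n^{k/2}$, would be very valuable.

How much of the exponent can the best efficient model remove?

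**Challenges.** We show that in the worst case it removes no constant fraction. There are three obstacles.

*(1) A weak assumption.* NP ≠ RP concerns polynomial time, whereas the conclusion is a tight exponential bound. The Exponential Time Hypothesis (ETH) is no substitute, since refutations of it were announced in late 2026 (see [24]).

*(2) Adaptive orders.* Padding a small hard instance does not work, because the model can match the hard part first. In our instances, any $(1-\varepsilon)k$ pattern vertices can be matched without exposing the hard part.

*(3) Small recall.* The model may discard almost all matches. It therefore has to be misled about typical matches, and not only about specially chosen ones.

**Contributions and organization.** All lower bounds below assume NP ≠ RP.

*(1) Guided backtracking (Section 2).* We define a search model with an arbitrary polynomial-time guide that has no memory across branches. It includes the three $\mathsf{VF3}_M$ algorithms.

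*(2) Lower bounds (Section 3).* Inverse-polynomial recall forces $n^{(1-\varepsilon)k}$ nodes for SubIso, and $2^{(1-\varepsilon)k}$ nodes for CNFs of constant width. Thus the bound asserted by the Strong ETH holds for this class of algorithms. For guides that lose no solution, near-exhaustive bounds hold already for the first solution.

*(3) Masking (Section 4).* Our tool is an encoding of an NP witness by local equations, in which any small constant fraction of the bits can be imitated without the witness.

*(4) Hard instances (Section 5).* We raise that fraction to $1-\varepsilon$ and express the equations as patterns and as formulas.

Section 6 covers related work and Section 7 states the limits of the results. Complete proofs are in the Appendix.

## 2 Guided Backtracking

This section defines the problems, the algorithms and their cost measures.

**Instances.** An instance $I$ has $k$ variables, each with a domain of size $\Delta$, and a set $\mathrm{Sol}(I)$ of solutions. We use three classes.

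- $\mathsf{SubIso}(d)$. The pattern $Q$ is connected, its vertices carry distinct labels, and each has at most $d$ neighbors. The graph $G$ consists of $\Delta$ vertices of each label, so $n=k\Delta$. The variables are the pattern vertices, and a domain is the set of vertices with the right label. The solutions are the edge-preserving maps. Edges are symmetric and carry a single label.
- $\mathsf{SubIso}(d,\Delta)$. In addition, $\Delta$ is fixed and each vertex of $G$ has at most $d\Delta$ neighbors.
- $w$-SAT. The instance is a CNF with clauses of width at most $w$, and $\Delta=2$.

**Guides.** A *node* is a sequence $\rho$ of assignments to distinct variables. A *guide* $\mathcal M$ is a polynomial-time algorithm that receives $I$, a node $\rho$, and a random seed of polynomial length, drawn once per search. It either *prunes* or *keeps* $\rho$. If it keeps an incomplete node, it also names an unassigned variable and an order on its domain. This defines the children of $\rho$.

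The search runs depth first from the empty node, expands only kept nodes, and outputs the kept complete nodes that are solutions. We take the following expectations over the seed.

- $\mathrm{size}(I)$ is the expected number of kept nodes in the search.
- $\mathrm{recall}(I)$ is the expected fraction of $\mathrm{Sol}(I)$ that is output.
- $\mathrm{first}(I)$ is the expected number of kept nodes visited before the first output.

A guide has *noticeable recall* on a class if $\mathrm{recall}(I)\ge 1/\mathrm{poly}(|I|)$ on its solvable instances. It is *sound* if the recall is always 1.

**Example 1:** Each $\mathsf{VF3}_M$ algorithm of [1], with a polynomial-time model, is a guided search. Candidate filtering, feasibility rules, embeddings and deep checking all become part of the guide. Fresh coins are supplied by one block of the seed per depth, which changes neither size nor recall. The $\beta$-robustness of [1], namely an F1 score of at least $\beta$, implies recall at least $\beta/2$. DPLL with unit propagation and any polynomial-time choice of variable and value, based on the current branch, is a sound guided search. □

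## 3 Lower Bounds

We begin with pattern matching.

**Theorem 1:** *Assume* NP ≠ RP. *For every $\varepsilon\in(0,1)$ there are constants $d$ and $\Delta\ge2$ such that the following hold.*

*(a) Every guide with noticeable recall on $\mathsf{SubIso}(d,\Delta)$ has, for infinitely many $k$, an instance with no match and $\mathrm{size}\ge\Delta^{(1-\varepsilon)k}$.*

*(b) Every guide with noticeable recall on $\mathsf{SubIso}(d)$ has, for infinitely many $k$, an instance with no match and $\mathrm{size}\ge n^{(1-\varepsilon)k}$.* □

The output on these instances is empty, so no dependence on the output size can account for the cost. The same phenomenon occurs over the Boolean domain.

**Theorem 2:** *Assume* NP ≠ RP. *For every $\varepsilon\in(0,1)$ there is a $w$ such that every guide with noticeable recall on $w$-SAT has, for infinitely many $k$, an unsatisfiable formula with $\mathrm{size}\ge2^{(1-\varepsilon)k}$.* □

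One might still hope that a good value order finds some solution early.

**Theorem 3:** *Assume* NP ≠ RP. *For every $\varepsilon\in(0,1)$ there are $d$, $\Delta\ge2$ and $w$ such that every sound guide for $\mathsf{SubIso}(d,\Delta)$ (resp. $w$-SAT) has, for infinitely many $k$, a solvable instance with $\mathrm{first}\ge\Delta^{(1-\varepsilon)k}$ (resp. $2^{(1-\varepsilon)k}$).* □

*Remark.* (1) The assumption is necessary. If NP = RP, a guide can decide extendability with error $2^{-p(|I|)}$ for any polynomial $p$. It can then prune, or order values, almost perfectly. (2) A model trained offline with unlimited resources is a polynomial-size circuit. The same proofs cover such guides under the assumption NP ⊄ P/poly.

**Disguises.** All three theorems come from one kind of reduction. A *responder* is a randomized polynomial-time procedure that is asked for variables one at a time and returns a value for each. For a node $\tau$, let $\mathrm{resp}(\tau)$ be the probability that it returns the values of $\tau$ when asked for the variables of $\tau$ in order. Let $\mathrm{real}(\tau)$ be the fraction of solutions that extend $\tau$.

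A *$\gamma$-disguise* takes a Boolean circuit $\psi$ and any integer $N\ge|\psi|^{c}$, for a constant $c$. In time $\mathrm{poly}(N)$ it produces an instance $I$ and a responder. The numbers $k\ge N$ and $\Delta\ge2$ depend only on $N$, and:

- (D1) $I$ is solvable iff $\psi$ is satisfiable.
- (D2) If $I$ is solvable and $|\tau|\le(1-\gamma)k$, then $\mathrm{resp}(\tau)\ge\mathrm{real}(\tau)/4$.
- (D3) For every $\tau$, $\mathrm{resp}(\tau)\le\Delta^{\gamma k-|\tau|}$.
- (D4) If $I$ is solvable and $|\tau|=1$, then $\mathrm{real}(\tau)$ is 0 or at least $1/(2\Delta)$.

**Proposition 4:** *For every $\gamma\in(0,1)$ there are constants $d,\Delta,w$ and $\gamma$-disguises into (a) $\mathsf{SubIso}(d,\Delta)$, with $\Delta^\gamma\ge2$; (b) $\mathsf{SubIso}(d)$, with domain size at least $n^{1-\gamma}$; and (c) $w$-SAT.* □

**Proof sketch of Theorems 1–3:** Follow a single branch, with variables chosen by the guide and values by the responder. If $\psi$ is satisfiable, recall and (D2) make the branch survive to depth $(1-\gamma)k$ with noticeable probability. If the search tree is small, (D3) makes survival exponentially unlikely. Hence a small tree yields a polynomial-time test for satisfiability, although the tree itself is never built. For Theorem 3 we combine several disguises so that the first decision of the search rules out one of them. □

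## 4 Masking a Witness

This section supplies the encoding behind Proposition 4.

**Theorem 5:** *There are constants $c,r$ and $\delta>0$ with the following property. Given a circuit $\psi$ and $N\ge|\psi|^c$, one can construct in time $\mathrm{poly}(N)$ a set $\Phi$ of quadratic equations over $\mathbb F_2$ in $N$ bits, and a polynomial-time sampler of a string $\tilde x\in\mathbb F_2^N$, such that:*

*(a) each equation involves at most $r$ bits, and each bit occurs in at most $r$ equations;*

*(b) $\Phi$ is solvable iff $\psi$ is satisfiable; and*

*(c) if $x$ is a uniform solution of $\Phi$, then $\Pr[\tilde x_X=\alpha]\ge\frac12\Pr[x_X=\alpha]$ for every set $X$ of at most $\delta N$ positions and every $\alpha$.* □

We prove it by repeatedly doubling the fraction of positions that can be read without revealing anything.

**Systems.** Fix a field $\mathbb F$ of constant size $2^e$. A *cell* holds a pair $(a,b)\in\mathbb F^2$. Its *word* is $(a,b,ab)$, written as $3e$ bits. A *system* is a set of cells with homogeneous $\mathbb F_2$-linear equations on the bits of their words. It has *width* $w$ if each equation involves at most $w$ cells and each cell occurs in at most $w$ equations. An *auxiliary bit* is a cell in which equations force $b$, and all but one bit of $a$, to be zero.

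**Covers.** A system $S'$ *covers* $S$ if an $\mathbb F_2$-linear map on words sends the solutions of $S'$ onto those of $S$, all its fibers have the same size, and a uniform element of a given fiber can be sampled in polynomial time. Covers compose.

Fix a base system $S_0$. A cover of $S_0$ has *distance* at least $D$ if the contents of any set of fewer than $D$ cells have the same distribution on all fibers. The system $S_0$ covers itself with distance at least 1.

**Tests.** A *test* for a subspace $Y\subseteq\mathbb F_2^\ell$ is a list of $R\ge\ell$ homogeneous parity checks, each on at most four bits of a pair $(y,\pi)$. Every $y\in Y$ must have a $\pi$ that satisfies all checks. The test has *gap* $g$ if every $(y,\pi)$ violates at least a fraction $g\cdot\mathrm{dist}(y,Y)/\ell$ of the checks.

The next lemma is the linear form of Dinur's gap amplification [9, 23].

**Lemma 6:** *There are constants $g_0>0$ and $C_0\in\mathbb N$ such that, given a binary matrix with $\ell$ columns, each of weight at most $w$ ($w\ge2$), one can construct in time $\mathrm{poly}(\ell,w)$ a test for its row space with gap $g_0$ and at most $w^{C_0}\ell$ checks.* □

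**Lemma 7:** *For a suitable $e$ there are arbitrarily large constants $w_0$, and for each of them constants $B$ and $\delta_0\in(0,1]$, with the following property. Let $S$ be a cover of $S_0$ with $m\ge w_0$ cells, width $w_0$ and distance at least $D$. One can construct in polynomial time a cover of $S$ with $m'\in[2m,Bm]$ cells and width $w_0$, whose distance as a cover of $S_0$ is at least $\min(\delta_0,2D/m)\cdot m'$.* □

**Proof sketch:** We secret-share the cells and pack the shares into blocks along an expander. This greatly increases the relative distance but lengthens the equations. We replace the long equations by the transpose of a test for their span. A parity of few new bits then corresponds to few violated checks, so it reveals little. Flows on expanders restore the width. The first step gains more than the other two lose. □

## 5 From Equations to Patterns and Formulas

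We split every bit of $\Phi$ into additive shares and distribute them among $N$ *parties*. Let $\sigma$ and $\tilde\sigma$ denote uniform sharings of $x$ and $\tilde x$.

**Lemma 8:** *For every $\gamma\in(0,1)$ there are a constant $s$ and a polynomial-time allocation of shares, with $s$ shares per bit and $s$ per party, such that no party holds all shares of a bit. If $\Phi$ is solvable, then $\Pr[\tilde\sigma_J=\alpha]\ge\frac12\Pr[\sigma_J=\alpha]$ for every set $J$ of at most $(1-\gamma)N$ parties and every $\alpha$.* □

**Proof sketch of Proposition 4:** For SubIso, each party is a pattern vertex. A quadratic equation splits into terms involving at most two parties, which masking bits allow us to check along edges. For SAT, each party is a block of variables. The block determines its shares through a function that stays almost uniform until nearly the whole block is assigned. □

## 6 Related Work

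We group the related work into three lines.

**Search with ML oracles.** The pruning model and the recall requirement come from [1]. Positive results with predictions assume that the predictor is accurate in some sense. Examples are independent errors in [1], approximate value functions in [29], and noisy bits of a solution in [5]. Cheng and Basu [8] exhibit failures of learned policies in branch-and-cut.

This work asks what any efficiently computable model can achieve. The negative result of [1] covers all algorithms but excludes only output-polynomial time. Ours covers guided backtracking and determines the exponent.

**Lower bounds for backtracking.** Bounds of $2^{(1-\varepsilon)k}$ hold unconditionally for tree-like [27] and regular [3] resolution, which restrict how a branch may be refuted. Alekhnovich, Hirsch and Itsykson [2] prove exponential bounds on satisfiable formulas for myopic heuristics and for random value orders. They observe that unrestricted heuristics cannot be handled without proving P ≠ NP. Itsykson and Sokolov [19] treat myopic heuristics that may prune incorrectly. Paturi and Pudlák [26] and Drucker [10] bound the success probability of polynomial-time solvers under stronger assumptions. Their model is incomparable to ours, and their bounds concern circuits and exponents $k^{1-o(1)}$, respectively.

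Our results differ in three ways. (1) The heuristics are arbitrary polynomial-time algorithms. (2) The exponent is tight at constant clause width. (3) The assumption is necessary as well as sufficient. In particular, Theorem 3 is a converse to the observation of [2], for randomized heuristics and simplification rules that preserve all solutions.

**Local simulation.** Theorem 5 belongs with private circuits [18] and zero-knowledge PCPs [14, 20, 25]. We need a constant fraction of all positions but no soundness gap, and we prove that version as a tool. Its ingredients are polynomial and packed secret sharing [12, 31], parity constraints on expanders [32], and gap amplification [9, 23], with walks of variable length as in [28].

Section 5 borrows committees [6, 15], the sharing of cross terms [13], and pairwise consistency of views [17]. Random probes of a search tree go back to Knuth [21]. The last step of Theorem 3 is the pruned self-reduction of [11, 30].

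## 7 Conclusion

Unless NP = RP, a polynomial-time guide with noticeable recall cannot remove a constant fraction of the brute-force exponent in the worst case. Guarantees of that kind for learned pruning must therefore rest on properties of the workload.

The results have limits. (1) The patterns grow and the constants are very large, so nothing follows for a fixed small pattern. (2) The model excludes information passed between branches, such as learned clauses, failing sets and caching. It also excludes branching on sets of candidates. (3) Rules that may discard all but an exponentially small fraction of the solutions, such as pure-literal elimination, are not covered. Whether NP ≠ RP gives the same bound when only one solution has to survive remains open.

## Appendix

We use three standard facts.

*Expanders* [9, 16]. There is a constant $d_0\ge4$ such that, on any number of vertices, one can construct in polynomial time a $d_0$-regular multigraph whose walk matrix has all nonprincipal eigenvalues at most $1/2$ in absolute value. We call it *the expander*. Every set $U$ of at most half its vertices has at least $|U|$ outgoing edges. Its $j$-th power has degree $d_0^j$ and eigenvalue bound $2^{-j}$. Under an eigenvalue bound $\lambda$, a random directed edge goes from a set of density $\mu$ to a set of density $\mu'$ with probability within $\lambda\sqrt{\mu\mu'}$ of $\mu\mu'$.

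*Linearity testing* [4]. If a Boolean function $T$ on an $\mathbb F_2$-space is at relative distance at least $\theta$ from every linear function, then $T(a)+T(a')+T(a+a')\ne0$ for at least a fraction $\theta$ of the pairs $(a,a')$.

*Collapse* [22]. If NP ⊆ BPP, then NP = RP.

### Proof of Theorems 1 and 2

Take a $\gamma$-disguise into the class in question, with $\gamma=\varepsilon/3$, and let $L=\lfloor(1-\gamma)k\rfloor$. A *probe* starts at the root. It lets the guide choose each variable and the responder choose its value. It *succeeds* if it reaches a kept node of depth $L$.

For a fixed seed, the success probability is $\sum_\tau\mathrm{resp}(\tau)$, summed over the kept nodes of depth $L$ in the search. Every output solution extends one of these nodes. So if $\psi$ is satisfiable, (D1) and (D2) show that a probe with a random seed succeeds with probability at least $\mathrm{recall}(I)/4\ge1/\mathrm{poly}(k)$.

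Suppose that $\mathrm{size}(I)<\Delta^{(1-\varepsilon)k}$ for all unsolvable instances with large $k$ that the disguise produces. If $\psi$ is unsatisfiable, (D3) bounds the success probability by
$$\Delta^{(1-\varepsilon)k}\,\Delta^{\gamma k-L}\le\Delta^{1-\varepsilon k/3}. \tag{1}$$
Polynomially many probes then decide circuit satisfiability, and NP = RP. This proves Theorems 1(a) and 2.

For Theorem 1(b), run the argument with $\varepsilon/2$ in place of $\varepsilon$ and with Proposition 4(b). It gives size at least $n^{(1-\varepsilon/6)(1-\varepsilon/2)k}\ge n^{(1-\varepsilon)k}$. □

### Proof of Theorem 3

Let $\gamma=\varepsilon/9$.

(1) *Combining instances.* For a constant $m$, we combine the $\gamma$-disguises of circuits $\psi_1,\dots,\psi_m$, built with the same $N$, into one instance $I$ with these properties.

- $\mathrm{Sol}(I)$ is a disjoint union of sets $\mathrm{Sol}_i$, and $\mathrm{Sol}_i\ne\emptyset$ iff $\psi_i$ is satisfiable.
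- For each $i$, some responder satisfies (D2)–(D4) with respect to $\mathrm{Sol}_i$, with parameter $3\gamma$.
- For each assignment $u\mapsto v$, we can name an index $i(u,v)$ such that no element of $\mathrm{Sol}_{i(u,v)}$ contains it.

For SubIso let $m=2$, and let $Q$ be the union of the two patterns on their common vertex set. For each edge $pp'$ of $Q$ that is missing from $Q_i$, join in $G_i$ all vertices labeled $p$ to all vertices labeled $p'$. Let $G$ be the disjoint union of the two resulting graphs. Since $Q$ is connected, each match lies in one of them, and choosing a vertex of one rules out the other. The degree bound and the domain size double. Property (D3) holds because $\Delta^\gamma\ge2$ gives $\Delta^{\gamma k-|\tau|}\le(2\Delta)^{2\gamma k-|\tau|}$. Properties (D2) and (D4) are inherited.

For SAT let $t=\lceil1/\gamma\rceil+1$ and $m=2t$. Choose $N$ so that the number $k'$ of variables of each formula is a multiple of $t-1$. This is possible because $k'$ is a multiple of $N$ in the construction below. Create $t$ classes of $k'/(t-1)$ variables, and index the formulas by pairs $(j,v)\in[t]\times\{0,1\}$.

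Add one selector variable per index, and require exactly one selector to be true. The selector $(j,v)$ implies that every variable of class $j$ equals $v$, and that formula $(j,v)$ holds on the other classes. The width remains constant.

Responder $i$ gives the forced values for the selectors and the fixed class, and otherwise acts as before. At most $2\gamma k'$ variables are forced when $N$ is large, so (D2)–(D4) hold with parameter $3\gamma$. Setting a variable of class $j$ to $v$ rules out $(j,1-v)$. Setting a selector to either value also rules out an index.

(2) *Discarding a circuit.* Now let $k$ and $\Delta$ refer to $I$. Suppose that a sound guide has $\mathrm{first}(I)<\Delta^{(1-\varepsilon)k}$ on all solvable instances with large $k$.

Draw a seed, and let $u$ be the variable chosen at the root. With this seed, run $8\Delta k$ probes to depth $\lfloor(1-3\gamma)k\rfloor$ with each responder. Let $v$ be the earliest value in the guide's order through which a probe succeeds, and discard $\psi_{i(u,v)}$. If there is no such value, discard any circuit.

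Assume that $I$ is solvable, and let $v^*$ be the earliest value of $u$ that occurs in a solution. By soundness, (D2) and (D4), the probes of some responder each succeed through $v^*$ with probability at least $1/(8\Delta)$. They all fail to do so with probability at most $\exp(-k)$.

Every kept node below an earlier value is visited before the first output. So, averaged over the seed, a probe succeeds through an earlier value with probability at most the bound in (1). Hence $v=v^*$ except with probability $2^{-\Omega(k)}$. In that case some solution lies outside $\mathrm{Sol}_{i(u,v)}$, and a satisfiable circuit remains.

(3) *Solving SAT.* Given $\psi$, maintain a list of fewer than $m$ of its restrictions. Split each on the next input variable, and apply (2) to $m$ circuits at a time until fewer than $m$ remain. This uses $O(|\psi|)$ discards. If $\psi$ is satisfiable, then with high probability the final list contains a satisfying assignment, which we verify. Thus NP = RP. □

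### Proof of Proposition 4

**(a) and (b).** Apply Theorem 5 and Lemma 8. For an equation $E$ of $\Phi$, let $P_E$ be the set of parties that hold shares of its bits. Then $2\le|P_E|\le rs$. Since $E$ is quadratic, in terms of shares it reads
$$\sum_{p\in P_E}f_p(\sigma_p)+\sum_{\{p,p'\}\subseteq P_E}f_{pp'}(\sigma_p,\sigma_{p'})=0 .$$
Give $p$ one bit $z^E_{pp'}$ for every other $p'\in P_E$, and impose the unary and binary constraints
$$f_p+\sum_{p'}z^E_{pp'}=0,\qquad z^E_{pp'}+z^E_{p'p}=f_{pp'} .$$
For given shares, these are parity constraints on a complete graph. They are solvable iff $E$ holds, and the number of solutions is then independent of the shares.

*The instance.* The *view* of $p$ consists of $\sigma_p$ and its $z$-bits, padded with zeros to a constant length $v\ge1$. A string of length $v$ is a *legal* view if it has this padding and satisfies the unary constraints.

The pattern $Q$ has the $k=N$ parties as its vertices. Two parties are adjacent if they lie in a common $P_E$ or have consecutive numbers. The vertices of $G$ labeled $p$ are the triples $(p,\text{view},j)$ with $\text{view}\in\{0,1\}^v$ and $j\in[q]$. For each edge of $Q$, join the pairs of legal views that satisfy the binary constraints between the two parties.

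Then $\Delta=2^vq$, the pattern has bounded degree, and (D1) holds. A uniform match consists of a uniform solution of $\Phi$, a uniform sharing, uniform admissible $z$-bits and uniform indices $j$.

*The responder.* It draws $\tilde\sigma$. Asked for $p$, it returns $\tilde\sigma_p$ and a uniform index $j$. For each $E$ with $p\in P_E$, it computes the bits $z^E_{pp'}$ for parties $p'$ already asked from the binary constraints. If further bits $z^E_{pp'}$ remain, it chooses them uniformly subject to the unary constraint.

*Property (D2).* Let $\tau$ assign a set $J$ of at most $(1-\gamma)k$ parties, with $\mathrm{real}(\tau)>0$. Condition on shares that agree with $\tau$ on $J$. Let $Z$ be the set of values of the $z$-bits of $J$ that satisfy all constraints internal to $J$.

In a uniform match these bits are uniform on $Z$. To see this, it suffices to extend each element of $Z$, since the constraints are affine. If $P_E\subseteq J$, there is nothing to extend. Otherwise the remaining constraints are parity constraints on the complete graph on $P_E\setminus J$, and their total parity is right because $E$ holds.

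The responder also produces a uniform element of $Z$. Its free choices parametrize $Z$, and it fails to enforce a unary constraint only at the last party of a set $P_E\subseteq J$. That constraint follows from the others and from $E$, which the shares in $\tau$ satisfy.

The indices $j$ are uniform in both experiments. Lemma 8 now gives $\mathrm{resp}(\tau)\ge\mathrm{real}(\tau)/2$.

*Properties (D3) and (D4).* For (a) take $q=2^{\lceil v/\gamma\rceil}$, and for (b) take $q=(2^vN)^{\lceil1/\gamma\rceil}$. In both cases $\Delta^\gamma\ge2^v$, so
$$\mathrm{resp}(\tau)\le q^{-|\tau|}\le\Delta^{-(1-\gamma)|\tau|}\le\Delta^{\gamma k-|\tau|}.$$
In case (b) we also have $N\le n^\gamma$, so $\Delta\ge n^{1-\gamma}$. Finally, no party holds all shares of a bit. Thus the view of one party in a uniform match is uniform over its legal views, which gives (D4).

**(c).** Put $\beta=\gamma/2$ and $\eta=2^{-2-2/\beta}$. Apply Lemma 8 with parameter $\beta/2$, obtaining $s$.

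For a large constant $b\ge s/\gamma$ there is a balanced map $g:\{0,1\}^b\to\{0,1\}^s$ that takes each value with frequency in $(1\pm\eta)2^{-s}$ on every subcube of dimension at least $\beta b$. Indeed, by Hoeffding's inequality for sampling without replacement, a random balanced map fails with probability at most $3^b2^{s+1}\exp(-2^{\beta b}\eta^24^{-s})<1$.

Give each party a block $y_p$ of $b$ variables, so that $k=bN$. Substitute $\sigma_p=g(y_p)$ into $\Phi$. Each equation becomes a CNF of width at most $rsb$, and (D1) holds. Since $g$ is balanced, a uniform solution is obtained from $\sigma$ by choosing each $y_p$ uniformly in $g^{-1}(\sigma_p)$. The responder does the same with $\tilde\sigma$.

Given the shares, a node $\tau$ has probability $2^{-|\tau|}\prod_p\varphi_p(\sigma_p)$. Here $\varphi_p(\sigma_p)$ is $2^s$ times the frequency of $\sigma_p$ on the subcube that $\tau$ leaves in block $p$. Since $\varphi_p\le2^s$ and $sN\le\gamma k$, (D3) holds. A single assignment has probability at least $(1-\eta)/2$, which gives (D4).

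For (D2), let $|\tau|\le(1-2\beta)k$. Let $A$ be the set of blocks with at least $\beta b$ unassigned variables, so that $|A|\ge\beta N$. For $p\in A$ write $\varphi_p=(1-\eta)+\xi_p$, where $0\le\xi_p\le2\eta$. Then $\mathrm{real}(\tau)=\sum_{T\subseteq A}a_T$, where
$$a_T=2^{-|\tau|}(1-\eta)^{|A|-|T|}\;\mathbb E\Big[\prod_{p\notin A}\varphi_p(\sigma_p)\prod_{p\in T}\xi_p(\sigma_p)\Big].$$
Likewise $\mathrm{resp}(\tau)=\sum_T\tilde a_T$, with $\tilde\sigma$ in place of $\sigma$. All terms are nonnegative.

If $|T|\le\beta N/2$, the term involves at most $(1-\beta/2)N$ parties, so $\tilde a_T\ge a_T/2$. Moreover $a_T\le(4\eta)^{|T|}a_\emptyset$, so the remaining terms sum to at most $2^N(4\eta)^{\beta N/2}a_\emptyset=a_\emptyset$. Therefore
$$\mathrm{real}(\tau)\le2\sum_{|T|\le\beta N/2}a_T\le4\,\mathrm{resp}(\tau).\qquad\square$$

### Proof of Theorem 5

(1) *The base system.* Write $\psi$ with NAND gates of bounded fan-out. Represent each wire by a cell with $a=b=ab$, which forces $a\in\{0,1\}$. Add a chain of such cells, all equal to one bit $u$, with a separate copy for each gate.

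For a gate with inputs $x,x'$ and output $x''$, add a cell with $a=x$ and $b=x'$, and the equation $x''=u+ab$. Set the output wire equal to $u$.

This system $S_0$ has constant width. The all-zero assignment is a solution, and a solution with $u=1$ exists iff $\psi$ is satisfiable. Take $w_0$ at least the width, and pad $S_0$ with zero cells to at least $w_0$ cells.

(2) *Amplification.* After $O(\log|\psi|)$ applications of Lemma 7, the cover has polynomial size and relative distance at least $\delta_0$. Further applications preserve this bound. For $N\ge|\psi|^c$ with $c$ large, stop at the last cover whose number $m$ of cells satisfies $(2e+d_0)m\le N$. Then $m=\Omega(N)$.

(3) *The equations.* The bit $u$ is a sum $\sum_i\phi_i$, where $\phi_i$ is a parity of the word of cell $i$. Place the expander on the $m$ cells, put a new bit $f_\epsilon$ on each non-loop edge $\epsilon$, and add the equations
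$$\phi_i+\sum_{\epsilon\ni i}f_\epsilon=[i=1]\qquad(i\in[m]). \tag{2}$$
They are solvable iff $u=1$, always with the same number of solutions.

The bits of $\Phi$ are the $f_\epsilon$, the $2e$ bits of each pair $(a,b)$, and enough bits forced to zero to reach $N$. Every bit of a word has degree at most two in these. Hence (a) and (b) hold.

(4) *The sampler.* Draw the cells from the fiber over the all-zero solution of $S_0$, and draw $i^*\in[m]$ uniformly. Flip the right side of equation $i^*$ in (2), and draw a uniform solution $f$ of the modified equations.

Choose $\delta$ with $\delta N\le\delta_0m/4$, and let $|X|\le\delta N$. Delete the edges whose bits lie in $X$, and let $U$ be the union of the components with at most $m/2$ vertices. By expansion, $|U|$ is at most twice the number of deleted edges. So $|U|\le m/2$, and the other vertices form one component.

Given the cells, the bits on the deleted edges are uniform subject to the sum of the equations over each component. The sum for the large component follows from the others. Hence the distribution of these bits depends only on the cells in $U$ and on the right sides in $U$.

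The set $U$ and the cells meeting $X$ together contain at most $2|X|<\delta_0m$ cells. Their contents therefore have the same distribution on every fiber. So, conditioned on $i^*\notin U$, the string $\tilde x_X$ is distributed exactly as $x_X$. That event has probability at least $1/2$, which proves (c). □

### Proof of Lemma 6

We first build a test of gap $1/w$. Let $\pi$ contain a coefficient for each nonzero row. For each column $i$, use partial sums and between 1 and $w$ checks to state that $y_i$ is the sum of the coefficients of the rows that meet column $i$. If $y$ differs from that row combination in position $i$, one of these checks fails.

It now suffices to turn a test with $R$ checks and gap $g$ into one with $O(R)$ checks and gap $\min(2g,g_0)$, and to repeat this $\lceil\log_2w\rceil$ times.

(1) *A constraint graph.* Create a vertex for each check and for each bit of $y$. The *scope* of a vertex is the set of bits of the check, or the single bit. A *label* is an assignment to the scope that satisfies the check, if there is one. The labels of a vertex form a vector space with at most 16 elements.

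For each bit, place the expander on the vertices whose scope contains it, with edges that demand agreement on that bit. Add the expander on all vertices, with no demands, and add loops to make the graph $5d_0$-regular. Its eigenvalue bound is $9/10$.

Suppose that a labeling $\sigma$ violates a fraction $\nu$ of the directed edges. Let $(\bar y,\bar\pi)$ give each bit its majority value. By expansion, the number of vertices that disagree with some majority is at most the number of violated edges, which is at most $10d_0R\nu$. Every check violated by $(\bar y,\bar\pi)$ is such a vertex. So
$$\nu\ge\frac{g}{10d_0}\cdot\frac{\mathrm{dist}(\bar y,Y)}{\ell}. \tag{3}$$

(2) *The new checks.* Let $t$ be a constant. An *opinion* $\Lambda_u$ of a vertex $u$ gives a label to every vertex within distance $t$ of $u$. Opinions form a vector space of bounded dimension. The new proof has, for each $u$, a table $T_u$ indexed by the linear functionals on that space. The intended contents are $T_u(\phi)=\phi(\Lambda_u)$.

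A random check is of one of two equally likely kinds. Below, $a$ and $a'$ are uniform functionals.

*Walk check.* Draw $L\in[2t+1]$ uniformly, and a random walk $v_0,\dots,v_L$ from a uniform start. Call its $i$-th edge *central* if $i-1$ and $L-i$ both lie in $[t]$. Consider the condition that every central edge $v_{i-1}v_i$ is satisfied by the labels $\Lambda_{v_0}(v_{i-1})$ and $\Lambda_{v_L}(v_i)$. It defines a subspace of pairs of opinions. Draw $(\phi,\phi')$ uniformly from its annihilator, and check that
$$T_{v_0}(a)+T_{v_0}(a+\phi)+T_{v_L}(a')+T_{v_L}(a'+\phi')=0 .$$

*Input check.* Draw $i\in[\ell]$, then a vertex $v$ with $y_i$ in its scope, both uniformly. Take a random walk from $v$ of length uniform in $[t]$, ending at $u$. Let $\phi$ read the bit $y_i$ from $\Lambda_u(v)$. The condition is $y_i=\phi(\Lambda_u)$, and the check is $y_i+T_u(a)+T_u(a+\phi)=0$.

In either case, with probability $1/2$ we replace the check by a linearity check on one of the at most two tables involved, chosen uniformly. For $y\in Y$, the intended tables satisfy all checks.

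(3) *The gap.* Given arbitrary tables, let $\Lambda_u$ correspond to a linear function nearest to $T_u$. Suppose that these opinions violate the chosen condition. If an involved table is at distance at least $1/10$ from linear, the linearity check rejects with overall probability at least $1/40$. Otherwise the main check, when performed, rejects with probability at least $1/2-4/10$. So a violated condition is detected with probability at least $1/40$.

Let $\sigma(v)$ be the most likely value of $\Lambda_u(v)$, where $u$ ends a random walk from $v$ of length uniform in $[t]$. This value has probability at least $1/16$. Define $\nu$ and $\bar y$ from $\sigma$ as in step (1). The input condition is then violated with probability at least $\mathrm{dist}(y,\bar y)/(32\ell)$.

For the walk condition, let $Z$ count the central edges that $\sigma$ violates and on which both end opinions agree with $\sigma$. If $Z>0$, the condition is violated. Given an edge of the walk, the two remaining parts are independent walks from its ends. Hence
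$$\mathbb EZ\ge\frac{t^2}{2t+1}\cdot\frac{\nu}{256}\ge\frac{t\nu}{768}.$$
Two edges of the walk with $j$ edges between them are both violated with probability at most $\nu^2+(9/10)^j\nu$. This is the eigenvalue bound applied to the fraction of violated edges at each vertex. Therefore $\mathbb EZ^2\le63t\nu+9t^2\nu^2$, and
$$\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2=\Omega(\min(t\nu,1)).$$

With (3) and the triangle inequality, a random check rejects with probability at least $c_1\min(tg,1)\,\mathrm{dist}(y,Y)/\ell$, for a constant $c_1>0$ independent of $t$.

The experiment has at most $R'=O_t(R)$ outcomes, where we take $R'\ge R$. List an outcome of probability $p$ exactly $\lceil pR'\rceil$ times. This gives between $R'$ and $2R'$ checks, and loses at most a factor 2 in the gap. Take $t\ge4/c_1$ and $g_0=c_1/2$. □

### Proof of Lemma 7

We use a transfer rule and a sharing operation.

*Transfer.* Let $S'$ cover $S$, and let $S$ have distance at least $D$. Suppose that for each $X\le X_0$ and each parity $\chi$ of the words of $X$ cells of $S'$, the mean of $(-1)^\chi$ on the fiber over $x$ depends only on a fixed set of at most $\kappa X$ cells of $x$. Then $S'$ has distance at least $\min(X_0,D/\kappa)$. This holds because a distribution on bit strings is determined by the means of its parities.

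*Sharing.* The operation $\mathrm{Share}(p,\theta)$ replaces $p$ cells by $2(p+\theta)-3$ cells. Associate all old and new cells with distinct points of $\mathbb F$. Add *sharing equations*, stating that the new $a$-values lie on a polynomial of degree at most $p+\theta-2$, and likewise for the $b$-values.

Decode each of the three word components by interpolating through all new points and evaluating at the old points. The product of the two polynomials has degree less than the number of new points, so decoding yields valid words. Substitute the decoded words into the old equations. The result is a cover, and on each fiber any $\theta-1$ new cells are uniform.

The operation $\mathrm{Share}^j(p,\theta)$ arranges $p^j$ cells as a $j$-dimensional array. It applies $\mathrm{Share}(p,\theta)$ to all lines in the first direction, then to all lines in the second, and so on.

Any set of fewer than $\theta^j$ resulting cells has a distribution independent of the original contents. To see this, use induction on $j$. In the last step, a line with fewer than $\theta$ chosen cells contributes independent uniform values. There are fewer than $\theta^{j-1}$ other lines. They depend on fewer than $\theta^{j-1}$ cells in each of the $p$ slices, and the slices were encoded independently.

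*Constants.* Let $\lambda=2^{-(4C_0+3)}$, $d=d_0^{4C_0+3}$ and $h=d^2$, and fix $e$ with $2^e\ge5h$. Let $w_0=h^j$ for a large constant $j$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ below do not depend on $j$. We pad with zero cells so that $h^j$ divides $m$, which at most doubles $m$.

(1) *Gaining distance.* Take a power of the expander on $m/h^j$ vertices with degree $d^j$ and eigenvalue bound $\lambda^j$. Identify the cells with its $m$ walks $(v_1,v_2,v_3)$.

Apply $\mathrm{Share}(1,2)$ to every cell, and put its $i$-th share in the block $(i,v_i)$. Each block has $h^j$ cells. Apply $\mathrm{Share}^j(h,h)$ to each block. The resulting system $S_1$ has $m_1$ cells, where $3m\le m_1\le3\cdot4^jm$.

Choose $X\le\lambda^jm$ cells of $S_1$. Call a block *exposed* if at least $h^j$ of its cells are chosen. The vertices that have an exposed block have density $\mu\le X/m$. The distribution of the chosen cells depends only on the old cells with at least two shares in exposed blocks. There are at most $3m(\mu^2+\lambda^j\mu)\le6\lambda^jX$ of these. Hence $S_1$ has distance at least
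$$D_1=\min\big(\lambda^jm,\;D/(6\lambda^j)\big).$$

Replace the equations added by $\mathrm{Share}^j(h,h)$ in each block by a basis. Each cell then lies in at most $h^j(h^j+O(1))+3e(4h)^j$ equations, which is at most $h^{3j}$ for large $j$.

(2) *Transposing a test.* Let $Y$ be the span of the equations of $S_1$, a subspace of $\mathbb F_2^\ell$ with $\ell=3em_1$. Put $t=4C_0j$. For large $j$, Lemma 6 gives a test for $Y$ with at most $h^tm_1$ checks. Repeat the whole list until the number $R$ of checks lies in $[h^tm_1,2h^tm_1]$. Write the vector of check values as $Hy+K\pi$.

Apply $\mathrm{Share}^t(1,h)$ to each cell of $S_1$, and let $x$ denote the vector of decoded words. Keep the new sharing equations. Replace all equations of $S_1$ by
$$H^{\mathsf T}f=x,\qquad K^{\mathsf T}f=0,$$
where $f$ consists of $R$ auxiliary bits.

Such an $f$ exists iff $\langle y,x\rangle=0$ whenever $Hy+K\pi=0$. The vectors $y$ that arise in this way are exactly those of $Y$. So $f$ exists iff $x$ solves $S_1$. We obtain a cover $S_2$ with $m_2\le3(2h)^tm_1$ cells.

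Each cell of $S_2$ lies in $O(j)$ equations. Indeed, a shared cell lies in $O(1)$ sharing equations per level and in at most $3e$ equations of $H^{\mathsf T}f=x$. An auxiliary bit lies in $O(1)$ equations, since a check reads at most four bits.

Consider a parity on $X$ cells of $S_2$. Write it as $\chi+\langle z,f\rangle$, where $\chi$ involves only shared cells. Given the shared cells, $f$ is uniform on an affine space. The mean of $(-1)^{\langle z,f\rangle}$ is therefore zero unless $z=Hy+K\pi$ for some $(y,\pi)$, in which case $\langle z,f\rangle=\langle y,x\rangle$.

That pair $(y,\pi)$ violates exactly $|z|\le X$ checks. So $y$ is within distance $\ell X/(g_0R)=O(X/h^t)$ of $Y$. Since solutions of $S_1$ are orthogonal to $Y$, the value $\langle y,x\rangle$ depends on $O(X/h^t)$ cells of $x$. By the sharing property, the mean of $(-1)^\chi$ depends on at most $X/h^t$ cells of $x$. Hence $S_2$ has distance at least $D_2=\Omega(h^tD_1)$.

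(3) *Shortening the equations.* Write each equation of $S_2$ as $\sum_i\phi_i=0$, with one term for each cell that it involves. Place the expander on these cells, and put an auxiliary bit on each non-loop edge. Replace the equation by the equations $\phi_i+\sum_{\epsilon\ni i}f_\epsilon=0$. This gives a cover $S_3$ with $m'=O(jm_2)$ cells and width $O(j)$, which is at most $w_0$ for large $j$.

A parity of the new bits of one equation is unbiased unless its edges form a cut. If they do, it equals $\sum_{i\in U}\phi_i$ for the smaller side $U$ of the cut, and $|U|$ is at most the number of these edges. The bits of different equations are independent. So a parity on $X$ cells of $S_3$ has a mean that depends on at most $X$ cells of $S_2$. Thus $S_3$ has distance at least $D_2$.

(4) *The balance.* Combining the three steps,
$$\frac{D_2}{m'}=\Omega\Big(\frac{h^tD_1}{j\,(2h)^t\,4^jm}\Big)=\Omega\Big(\frac{2^{-(4C_0+2)j}}{j}\Big)\cdot\min\Big(\lambda^j,\;\lambda^{-j}\frac Dm\Big).$$
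The coefficient of $D/m$ is $\Omega(2^j/j)$. It exceeds 4 for large $j$, which also compensates for the initial padding. For such a $j$, the other term of the minimum is a positive constant $\delta_0$, and $m'/m$ is bounded by a constant. Every fiber is sampled by solving linear systems. □

### Proof of Lemma 8

Take a power of the expander on $[N]$ with degree $s$ and eigenvalue bound $\lambda\le\sqrt{\gamma\delta}$. Split bit $i$ into $s$ uniform bits with sum $x_i$. Send one of them along each edge at $i$ to the party at the other end. Each party receives $s$ shares. The graph is regular and connected and $N>2$, so the edges at $i$ do not all end at one party.

Let $|J|\le(1-\gamma)N$, and let $X$ be the set of bits all of whose shares lie in $J$. No edge joins $X$ to the complement of $J$. Hence $\gamma|X|/N\le\lambda^2$, and $|X|\le\delta N$.

The shares in $J$ of every other bit are uniform and independent. So the distribution of $\sigma_J$ given $x$ depends only on $x_X$, and $\tilde\sigma_J$ depends on $\tilde x_X$ in the same way. Theorem 5(c) completes the proof. □
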